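# Fundamental Limits of Variable-to-Fixed Length Lossy Compression at Zero Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-to-fixed length lossy codes with $M$ codewords for finite-alphabet memoryless sources whose rate-distortion function is zero or nearly zero. The parser uses no lookahead and must meet the distortion level $D>0$ on every input. We assume that each source letter has a zero-distortion reproduction and that some source has positive rate at level $D$. For a fixed overflow probability, the optimal phrase length of a zero-rate source has one of four orders: $\log^2M$, $M$, $M^2$ or $e^{\Theta(M)}$. One universal code attains all four. Near sources of the first kind, the optimal $\epsilon$-coding rate is given by an inverse Gaussian law. Consequently the $O(1/\log M)$ remainder in Iri's achievability bound cannot be reduced uniformly over smooth source classes, although for sources of the last kind it can be replaced by $e^{-\Theta(M)}$. Under Hamming distortion we find this exponent exactly and show that no code attains a fixed positive fraction of it for all such sources.

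## 1 Introduction

A variable-to-fixed (VF) length lossy code cuts a phrase from an i.i.d. stream $X_1X_2\cdots$ and describes it by one of $M$ dictionary words. The code is $D$-semifaithful if this word is always within distortion $D$ of the phrase. If the phrase reaches length $N$ with probability at least $1-\epsilon$, the $\epsilon$-coding rate is at most $(\ln M)/N$.

Lossless VF coding goes back to Tunstall [2], whose phrase lengths obey a central limit theorem [3]. Merhav and Neuhoff [4] obtained a universal dictionary by placing a threshold on the empirical entropy. Iri and Kosut [5] found the optimal third-order rate for exponential families.

For lossy block codes, the dispersion was derived in [6, 7] and the third-order term by Tan [8]. These expansions concern sources with $R(P,D)>0$. Mahmood and Wagner [9] showed that this restriction matters. Where $R(P,D)$ reaches zero, the empirical rate-distortion function can only fluctuate upwards, which forces a minimax redundancy of order $n^{-1/2}$, up to logarithms.

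For lossy VF codes, Truong and Tan [10] found the first-order rate when the phrase length is a stopping time and excess distortion is allowed. The work closest to ours is that of Iri [1], who proposed a universal $D$-semifaithful dictionary. For source classes on which the Hessian of $R(\cdot,D)$ is bounded, [1] states that its $\epsilon$-coding rate is at most

$$
R(P,D)+\sigma(P,D)\sqrt{\frac{R(P,D)}{\ln M}}\,Q^{-1}(\epsilon)+C\,R(P,D)\frac{\ln\ln M}{\ln M}+O\Big(\frac1{\ln M}\Big). \tag{1}
$$

Here $\sigma^2(P,D)$ is the dispersion and $Q$ is the Gaussian tail function. No converse is given in [1].

When $R(P,D)$ is zero, or of order $1/\ln M$, the remainder in (1) is a leading term. We determine how far (1) can be improved in this range. Let $D_0(P)$ be the least expected distortion of a single reproduction letter, so that $R(P,D)=0$ exactly when $D_0(P)\le D$. Under the assumptions of Section 2, the optimal phrase length is as follows.

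| Source | Optimal $N$ |
|---|---|
| $D_0(P)>D$ | $\Theta(\ln M)$ |
| $D_0(P)=D$, one best letter, random distortion | $\sim \ln^2M\big/\big(\sigma Q^{-1}(\epsilon/2)\big)^2$ |
| $D_0(P)=D$, one best letter, constant distortion | $\Theta(M)$ |
| $D_0(P)=D$, several best letters | $\Theta(M^2)$ |
| $D_0(P)<D$ | $e^{\Theta(M)}$ |

Letters whose distortions agree almost surely count as one, and $\sigma$ is defined in (3). The first row is classical and is included for comparison.

For example, take three letters, Hamming distortion and $D=0.6$. The sources $(0.4,0.3,0.3)$, $(0.4,0.4,0.2)$ and $(0.5,0.3,0.2)$ all have $R(P,D)=0$. Their optimal phrase lengths are $\Theta(\ln^2M)$, $\Theta(M^2)$ and $(5/2)^{M/3+o(M)}$, respectively.

The converses rest on one observation. A parser that reads on must be able to finish the phrase even if the source changes its law at that moment. Choosing the time of the change and the new law shows how closely the codeword lengths must be spaced.

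Section 2 states the problem and Section 3 describes the universal code. The results are in Section 4, the tools in Section 5 and the proofs in Section 6. Section 7 concludes.

## 2 Notations and Problem Statement

Rates are in nats, and $L=\ln M$. The source alphabet $\mathcal X$ and the reproduction alphabet $\mathcal Y$ are finite. The distortion measure $d$ takes values in $[0,1]$, and each $x$ has a letter $y_x$ with $d(x,y_x)=0$. The type of $x^n$ is $\hat P_{x^n}$. For a distribution $P$ on $\mathcal X$, put

$$
R(P,D)=\min_{\mathbb E d(X,Y)\le D}I(X;Y),\qquad d(P,y)=\mathbb E_P\,d(X,y),\qquad D_0(P)=\min_y d(P,y).
$$

Let $P^*$ maximize $D_0$, and let $D^*=D_0(P^*)$. Throughout,

$$
0<D<D^*,\qquad \Delta=D^*-D .
$$

If $D\ge D^*$, the constant words of any length cover all source strings, and the problem is trivial.

Define the excess distortions

$$
\xi(x,y)=d(x,y)-D,\qquad Z_n(x,y)=\sum_{i=1}^n\xi(x_i,y_i).
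$$

A word $y$ of length $|y|$ *matches* an infinite sequence $x$ if $Z_{|y|}(x,y)\le0$.

A *code* $\phi$ of size $M$ consists of a dictionary $\mathcal D$ of at most $M$ words and a phrase length $\ell(x)\ge1$ with two properties:

1. Whether $\ell(x)=n$ depends only on $x^n$.
2. Every sequence $x$ is matched by a word of $\mathcal D$ of length $\ell(x)$.

Thus $\ell$ is a stopping time, as in [10]. In [1] the parser is described as stopping at the first match and is analyzed as stopping at a threshold. Both rules are stopping times, so our converses cover both. Our own codes may pass over a match.

As in [1], we consider the first phrase of an i.i.d. source $X$ with law $P$. For $\epsilon\in(0,1)$ let

$$
N(\epsilon,\phi,P)=\max\{n:\mathbb P(\ell\ge n)\ge1-\epsilon\}.
$$

The $\epsilon$-coding rate is

$$
R_M(\epsilon,\phi,P)=\inf\{R:\mathbb P(L/\ell\ge R)\le\epsilon\}=\frac{L}{N(\epsilon,\phi,P)}.
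$$

Let $N_M^*(\epsilon,P)$ be the supremum of $N(\epsilon,\phi,P)$ over codes of size $M$. These codes may depend on $P$ and $\epsilon$. Implied constants may depend on $d,D,P$ and $\epsilon$.

**Problem Statement:** Find the growth of $N_M^*(\epsilon,P)$ when $R(P,D)$ vanishes, and decide how much of it survives when $P$ is unknown.

## 3 Code Construction

Several codes can be merged by taking the union of their dictionaries and the maximum of their phrase lengths. The result is again a code. For large $M$, the universal code $\phi_M$ is the merge of four codes, none of which depends on $P$ or $\epsilon$.

The **threshold code** is the transitional-type construction of [1] with a cap on the length. Put $\bar n=\lceil L^3\rceil$, and let $\gamma>0$ be the threshold chosen in Section 6.1. The parser stops at the first $n\ge1$ for which $n=\bar n$ or

$$
\max_{a\in\mathcal X}\,(n+1)R(\hat P_{x^na},D)>\gamma . \tag{2}
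$$

The phrase then satisfies $nR(\hat P_{x^n},D)\le\gamma$. For $n=1$ the left side is zero, and for $n>1$ condition (2) failed one step earlier. The dictionary contains a covering, given by Lemma 1 below, of every type $V$ of length $n\le\bar n$ with $nR(V,D)\le\gamma$.

The other three are *checkpoint codes*. Such a code has finitely many lengths $n_0<n_1<\cdots$ and sets of words $\mathcal C_k\subseteq\mathcal Y^{n_k}$. We always take $\mathcal C_0=\mathcal Y^{n_0}$, where $n_0=4^{j_0}$ is the largest power of four with $|\mathcal Y|^{n_0}\le\sqrt M$. Thus $n_0=\Theta(L)$.

The parser first reads $n_0$ letters. It advances from $n_{k-1}$ to $n_k$ if every continuation of the observed string is matched by a word of $\mathcal C_k$. Otherwise, or at the last checkpoint, it stops. This rule is $D$-semifaithful for any choice of the sets $\mathcal C_k$.

- **Run code.** For $1\le k\le M/(5|\mathcal Y|^2)$, let $n_k=n_0+k$. As in run-length coding, $\mathcal C_k$ contains the words that are constant except possibly in their last letter.
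- **Periodic code.** Let $J$ be the largest integer with $2^J\le M/(40|\mathcal Y|)$. For $j_0\le j<J$, the checkpoints of stage $j$ are the multiples of $2^j$ in $(4^j,4^{j+1}]$. Each carries all words of its length with period $m_j=\lceil (J-j)/(2\log_2|\mathcal Y|)\rceil$.
- **Geometric code.** For $1\le k\le M/(5|\mathcal Y|)$, let $n_k=\lceil(1+k/M)n_{k-1}\rceil$. The set $\mathcal C_k$ contains the constant words.

## 4 Main Result

We need the type covering lemma [11] in a form that holds for all types. Appendix A gives the standard proof.

**Lemma 1.** *There is a constant $\Upsilon$, depending only on the alphabet sizes, such that every type class of length $n\ge1$ and type $V$ is covered within distortion $D$ by at most $(n+1)^\Upsilon e^{nR(V,D)}$ words.*

Suppose $D_0(P)=D$. Call $y$ a *best letter* if $d(P,y)=D$, and fix a best letter $y_0$. The source is

- *tied* if $\mathbb P(d(X,y)\ne d(X,y_0))>0$ for some best letter $y$;
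- *simple* if it is not tied and $\operatorname{Var}d(X,y_0)>0$;
- *flat* if it is not tied and $\operatorname{Var}d(X,y_0)=0$.

An example of a flat source is the uniform law on $\{0,2\}$, with alphabets $\{0,\dots,4\}$, $d(x,y)=(x-y)^2/16$ and $D=1/16$.

For a simple source, put $\psi_y(s)=\mathbb E_P\,e^{s(d(X,y_0)-d(X,y))}$ and

$$
\lambda=\sup\{s\ge0:\psi_y(s)\le1\text{ for all }y\},\qquad \sigma^2=\lambda^2\operatorname{Var}d(X,y_0). \tag{3}
$$

Lemma 2 shows that $0<\lambda<\infty$.

**Theorem 1.** *Fix a source $P$ and $\epsilon\in(0,1)$. Let $N$ be either $N_M^*(\epsilon,P)$ or $N(\epsilon,\phi_M,P)$. As $M\to\infty$:*

- *(a) if $D_0(P)>D$, then $N=\Theta(L)$;*
- *(b) if $P$ is simple, then $N\sim L^2/\big(\sigma Q^{-1}(\epsilon/2)\big)^2$;*
- *(c) if $P$ is flat, then $N=\Theta(M)$;*
- *(d) if $P$ is tied, then $N=\Theta(M^2)$;*
- *(e) if $D_0(P)<D$, then $\ln N=\Theta(M)$.*

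The next theorem describes the passage from positive rate to case (b).

**Theorem 2.** *Let $P$ be simple and fix $\epsilon\in(0,1)$. Let $P_M\to P$ be sources supported within the support of $P$, with $D_0(P_M)\ge D$ and $L\,R(P_M,D)\to\mu\in[0,\infty)$. Then the optimal $\epsilon$-coding rate at $P_M$ and the rate $R_M(\epsilon,\phi_M,P_M)$ both equal $(\rho+o(1))/L$, where $\rho>0$ is the unique solution of*

$$
Q\Big(\frac{\rho-\mu}{\sigma\sqrt\rho}\Big)+e^{2\mu/\sigma^2}\,Q\Big(\frac{\rho+\mu}{\sigma\sqrt\rho}\Big)=\epsilon . \tag{4}
$$

**Remark 1.** Under Hamming distortion, $R(\cdot,D)$ has a bounded Hessian on the class of Bernoulli$(p)$ sources with $D<p\le1/2$. At $p=D+L^{-2}$, the three explicit terms of (1) are $O(L^{-3/2})$. By Theorem 2, the optimal rate there is asymptotic to

$$
\frac{D(1-D)}{L}\Big(Q^{-1}(\epsilon/2)\,\ln\frac{1-D}{D}\Big)^2 .
$$

So no code satisfies (1) with a remainder that is $o(1/L)$ uniformly on this class.

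**Remark 2.** The analysis in [1] bounds the probability of crossing the threshold before time $n$ by the probability of exceeding it at time $n$. Since $nR(\hat P_{x^n},D)$ can decrease, this step misses paths that cross and return. They give the second term of (4), which equals the first when $\mu=0$.

For Hamming distortion on $K\ge2$ letters, $D^*=1-1/K$ and $D_0(P)=1-\max_xP(x)$. For $0\le p<D$ define

$$
c(p)=\max\Big\{\ln\frac{1-p}{1-D},\ \frac1K\ln\frac{D^*-p}{D^*-D}\Big\}.
$$

**Theorem 3.** *Consider Hamming distortion and fix $\epsilon\in(0,1)$.*

*(i) If $p=D_0(P)<D$, then $M^{-1}\ln N_M^*(\epsilon,P)\to c(p)$.*

*(ii) Let $P_1,\dots,P_m$ share a most likely letter, and let $p_i=D_0(P_i)$ satisfy $D>p_1>\dots>p_m$. Let $0=E_0\le E_1\le\dots\le E_m$. There is a sequence of codes $\phi$ of size $M$ with $\liminf M^{-1}\ln N(\epsilon,\phi,P_i)\ge E_i$ for all $i$ if and only if*

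$$
\sum_{i=1}^m\frac{E_i-E_{i-1}}{c(p_i)}\le1 . \tag{5}
$$

**Corollary 1.** *Under Hamming distortion, for any $\beta>0$, no sequence of codes achieves $\liminf M^{-1}\ln N(\epsilon,\phi,P)\ge\beta\,c(D_0(P))$ for all $P$ with $D_0(P)<D$.*

*Proof.* The function $c$ decreases continuously to zero at $D$, so we can choose $m$ sources with $c(p_i)=2c(p_{i-1})$. With $E_i=\beta c(p_i)$, the sum in (5) is at least $\beta m/2$. Take $m>2/\beta$. ∎

In (1), universality is charged only in the third-order term. Corollary 1 shows that at zero rate it affects the leading exponent.

**Remark 3.** Theorem 1 is unchanged if the parser may read a fixed number $w$ of letters beyond the phrase. Appending zero-distortion reproductions of those letters gives a code in our sense of size $M|\mathcal Y|^w$. Some limit on lookahead is necessary. Without one, the single letters and one long constant word make $N$ arbitrarily large in case (e).

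## 5 Preliminary Results

The constant $\lambda$ is the magnitude of the slope of the rate-distortion curve where it reaches zero, a classical quantity [12]. We need a version in which the source varies.

**Lemma 2.** *Let $P$ be simple. Then $0<\lambda<\infty$, and the following hold.*

*(i) Let $0<s<\lambda$. Every $V$ sufficiently close to $P$ and supported within the support of $P$ satisfies*

$$
\max_y\mathbb E_V\,e^{s(d(X,y_0)-d(X,y))}\le1,\qquad R(V,D)\ge s\,(d(V,y_0)-D).
$$

*(ii) Let $s>\lambda$. Every $V$ sufficiently close to $P$ satisfies $R(V,D)\le s\,(d(V,y_0)-D)^+$.*

*Proof.* For a best letter, $\psi_y\equiv1$. For any other letter, $\psi_y$ is convex with $\psi_y(0)=1$ and $\psi_y'(0)<0$. Hence $\lambda>0$. Since $D>0$, some $x$ in the support has $d(x,y_0)>0$. Then $\psi_{y_x}$ is unbounded, so $\lambda<\infty$.

(i) If $y$ is not a best letter, convexity gives $\psi_y(s)<1$, and the inequality persists for $V$ near $P$. If $y$ is a best letter, the expectation under $V$ equals one. This proves the first claim. For the second, apply the Donsker–Varadhan inequality

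$$
I(X;Y)\ge\mathbb E f(X,Y)-\ln\mathbb E_{V\times P_Y}e^{f}
$$

with $f(x,y)=s(d(x,y_0)-d(x,y))$.

(ii) By the definition of $\lambda$, some letter $y_1$ that is not best has $\psi_{y_1}(\lambda)=1$. Put

$$
g(x)=e^{\lambda(d(x,y_0)-d(x,y_1))},\qquad B(V)=\mathbb E_V[g\ln g].
$$

Under $P$, the function $g$ has mean one and is not constant. So $B$ is bounded away from zero near $P$.

Let $u=\lambda(d(V,y_0)-D)^+/B(V)$, which tends to zero as $V\to P$. Use the test channel that outputs $y_1$ with probability $ug(x)$ and $y_0$ otherwise. Its distortion is $d(V,y_0)-uB(V)/\lambda\le D$. Its mutual information is at most the average divergence of Bernoulli$(ug(X))$ from Bernoulli$(u)$. That average is

$$
u\big(B(V)+1-\mathbb E_Vg\big)+O(u^2)=(\lambda+o(1))\,(d(V,y_0)-D)^+ .\qquad∎
$$

**Lemma 3 (Switching the source).** *Let $T\le\infty$ be a stopping time of $X$, and let the random sequence $\tilde X$ agree with $X$ through time $T$. Every code satisfies*

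$$
\mathbb P(\ell(X)\ge T)\le\sum_{y\in\mathcal D}\mathbb P\big(|y|\ge T,\ Z_{|y|}(\tilde X,y)\le0\big).
$$

*Proof.* If $\ell(\tilde X)<T$, then $\ell(X)=\ell(\tilde X)<T$. So on the event $\ell(X)\ge T$, the sequence $\tilde X$ is matched by a codeword of length $\ell(\tilde X)\ge T$. ∎

When $T=t$ is constant and the letters of $\tilde X$ are independent, we combine Lemma 3 with Hoeffding's inequality:

$$
\mathbb E Z_n(\tilde X,y)\ge h\ge0\quad\Longrightarrow\quad\mathbb P(Z_n(\tilde X,y)\le0)\le e^{-2h^2/n}. \tag{6}
$$

In particular, if $\delta>0$ and every codeword of length $n\ge t$ has $\mathbb EZ_n(\tilde X,y)\ge\delta n$, then

$$
\mathbb P(\ell\ge t)\le Me^{-2\delta^2t}. \tag{7}
$$

Put $t_0=\lceil L^2\rceil$. For fixed $\delta$ and large $M$, the right side of (7) is below $1-\epsilon$ for all $t\ge t_0$.

Call an integer $t$ *$c$-crowded* if, for some $j\ge1$, at least $j$ codewords have lengths in $[t,e^{cj}t]$.

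**Lemma 4 (Counting lengths).** *Let $N\ge t_0$, and let $f$ be positive and nondecreasing on $[\ln t_0,\ln N]$. If every integer $t\in[t_0,N]$ is $f(\ln t)$-crowded, then*

$$
\int_{\ln t_0}^{\ln N}\frac{du}{f(u)+1/t_0}\le M .
$$

*Proof.* Given $t_i\le N$, let $j_i$ witness that $t_i$ is crowded, and put $t_{i+1}=\lfloor t_ie^{j_if(\ln t_i)}\rfloor+1$. Continue until $N$ is exceeded. The intervals $[t_i,t_{i+1})$ are disjoint, so $\sum_i j_i\le M$. Also

$$
\ln(t_{i+1}/t_i)\le j_i\big(f(\ln t_i)+1/t_0\big).
$$

Since $f$ is nondecreasing, the $i$th interval contributes at most $j_i$ to the integral. ∎

The exact constant in Theorem 3 requires a continuation that is adapted to the dictionary. It is constructed in Appendix B.

**Lemma 5.** *Consider Hamming distortion on $K$ letters. Let $r>1$ and*

$$
\Gamma=\min\{(1-D)(r-1),\ \Delta(r^K-1)\}.
$$

*Let $t\ge1$ be an integer, and let $y^{(1)},\dots,y^{(q)}$ be words with $|y^{(j)}|\ge r^jt$. There are distributions $\pi_i$ on $\mathcal X$, for $i>t$, such that*

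$$
\sum_{t<i\le|y^{(j)}|}\big(d(\pi_i,y_i^{(j)})-D\big)\ge\Gamma t\qquad\text{for every }j .
$$

## 6 Proof of the Theorems

### 6.1 Threshold Design

Choose

$$
\gamma=\ln(M/4)-(\Upsilon+|\mathcal X|+1)\ln(\bar n+1)=L-O(\ln L).
$$

The threshold code uses at most $\bar n$ lengths and at most $(\bar n+1)^{|\mathcal X|}$ types of each length. By Lemma 1 it has at most $M/4$ words.

Apart from $\mathcal C_0$, the run and geometric codes have at most $M/5$ words each. So does the periodic code, because

$$
\sum_{j_0\le j<J}3\cdot2^j|\mathcal Y|^{m_j}\le3|\mathcal Y|\sum_{j<J}2^{(J+j)/2}\le8|\mathcal Y|2^J\le M/5 .
$$

Hence $\phi_M$ has at most $M/4+3M/5+\sqrt M\le M$ words for large $M$.

For Theorems 1 and 2, it now suffices to bound $N$ from below for one component of $\phi_M$ and from above for an arbitrary code.

### 6.2 Coding Rate Analysis near a Simple Source

We prove Theorem 2. Taking $P_M=P$ and $\mu=0$ then gives Theorem 1(b).

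Let $X$ have law $P_M$, and put

$$
S_n=\sum_{i\le n}\xi(X_i,y_0),\qquad T_b=\inf\{n:S_n\ge b\}.
$$

Lemma 2 gives $\lambda L\,(d(P_M,y_0)-D)\to\mu$. The increments of $S_n$ are bounded and their variance converges. By the invariance principle, $\lambda S_{\lfloor tL^2\rfloor}/L$ converges to Brownian motion with drift $\mu$ and variance $\sigma^2$ per unit time. If $\lambda b/L\to a>0$, the first-passage formula for this process [13, Sec. 3.5] gives

$$
\mathbb P(T_b\le tL^2)\to H_a(t):=Q\Big(\frac{a-\mu t}{\sigma\sqrt t}\Big)+e^{2a\mu/\sigma^2}Q\Big(\frac{a+\mu t}{\sigma\sqrt t}\Big). \tag{8}
$$

The function $H_a(t)$ is continuous in $(a,t)$ and increases strictly from $0$ to $1$ in $t$.

**Converse.** The argument is a stopping-time version of the tilted-information converse of [7]. Fix $0<s<\lambda$ and let $b=(L+\sqrt L)/s$. After time $T_b$, draw the letters of $\tilde X$ independently from

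$$
\tilde P(x)=\frac{P(x)e^{s\xi(x,y_0)}}{\mathbb E_Pe^{s\xi(X,y_0)}} .
$$

The denominator is at least one by Jensen's inequality. Hence $\mathbb E_{\tilde P}e^{-s\xi(X,y)}\le\psi_y(s)\le1$ for each letter $y$.

For a codeword $y$ and $0\le n\le|y|$, put

$$
W_n=\exp\big\{s\big(S_{\min(n,T_b)}-Z_n(\tilde X,y)\big)\big\}.
$$

For large $M$ this is a supermartingale with $W_0=1$. Up to time $T_b$ this follows from Lemma 2(i), and afterwards from the choice of $\tilde P$.

If $|y|\ge T_b$ and $y$ matches $\tilde X$, then $W_{|y|}\ge e^{sb}$. Markov's inequality and Lemma 3 therefore give

$$
\mathbb P(\ell\ge T_b)\le Me^{-sb}=e^{-\sqrt L}.
$$

By (8), every sequence of codes has $\liminf\mathbb P(\ell\le tL^2)\ge H_{\lambda/s}(t)$. Letting $s\uparrow\lambda$ gives the lower bound $H_1(t)$.

**Achievability.** Fix $s>\lambda$. Suppose the threshold code stops at $n\le tL^2$. For large $M$ we have $n<\bar n$, so (2) holds. This forces $n+1>\gamma/\ln|\mathcal X|$.

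By Hoeffding's inequality and a union bound, with probability tending to one all types $\hat P_{X^na}$ with $n+1>\gamma/\ln|\mathcal X|$ lie in the neighborhood of Lemma 2(ii). On that event, (2) implies $s(S_n+1)>\gamma$. Applying (8) with $b=\gamma/s-1$ gives

$$
\limsup\mathbb P(\ell\le tL^2)\le H_{\lambda/s}(t).
$$

Now let $s\downarrow\lambda$.

The two bounds show that $N/L^2\to H_1^{-1}(\epsilon)$, both for $\phi_M$ and for the optimum. Substituting $t=1/\rho$ in $H_1(t)=\epsilon$ gives (4). ∎

### 6.3 Coding Rate Analysis for the Remaining Sources

**Case (a).** Every phrase of $\phi_M$ has length at least $n_0=\Theta(L)$. Conversely, (7) holds with $\tilde X=X$ and $\delta=D_0(P)-D$, so $N=O(L)$.

**Case (c).** A run of $y_0$ has excess distortion zero almost surely, and any next letter $x$ can be reproduced by $y_x$. So the run code reaches its last checkpoint, and $N=\Omega(M)$.

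For the converse, note that under $P$ each $\xi(X,y)$ either vanishes almost surely or has positive mean. Under $P^*$ each has mean at least $\Delta$. Hence there are $s>0$ and $\beta<1$ such that, for all letters $y$,

$$
\mathbb E_Pe^{-s\xi(X,y)}\le1,\qquad\mathbb E_{P^*}e^{-s\xi(X,y)}\le\beta .
$$

Switch to $P^*$ after time $t$. A codeword of length $n\ge t$ then matches with probability at most $\beta^{n-t}$. Summing Lemma 3 over $t=1,\dots,N$ gives $(1-\epsilon)N\le M/(1-\beta)$.

**Case (d), converse.** Again switch to $P^*$ after time $t\le N$. A codeword of length $t+u$ has expected excess at least $\Delta u$. By (6), it matches with probability at most

$$
\exp\Big(-\frac{2\Delta^2u^2}{N+u}\Big)\le e^{-\Delta^2u^2/N}+e^{-\Delta^2u}.
$$

The sum of the right side over $u\ge0$ is at most $4\sqrt N/\Delta^2$. Summing Lemma 3 over $t=1,\dots,N$ gives $(1-\epsilon)N\le4M\sqrt N/\Delta^2$, that is,

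$$
N\le\frac{16M^2}{(1-\epsilon)^2\Delta^4}.
$$

**Case (d), achievability.** Choose best letters $y,y'$ with $v=\mathbb E(d(X,y)-d(X,y'))^2>0$. Consider stage $j$ of the periodic code, and put $n=4^j$ and $m=\min(m_j,n)$.

For each residue $h$ modulo $m_j$, let $U_{h,t}$ be the sum of $\xi(X_i,y)$ over $i\le t$ with $i\equiv h$. Define $U'_{h,t}$ in the same way from $y'$. Then

$$
G_t=\sum_h\min(U_{h,t},U'_{h,t})
$$

is the excess distortion at time $t$ of some word of period $m_j$. Each $U_{h,t}$ and $U'_{h,t}$ is a martingale. So $G_t$ is a supermartingale, and its increments are at most one in absolute value.

Let $\Sigma$ be a sum of $k\ge1$ independent copies of $d(X,y)-d(X,y')$. Then $\mathbb E\Sigma^2=kv$ and $\mathbb E\Sigma^4\le3k^2$. Hölder's inequality gives

$$
\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\sqrt{kv^3/3}.
$$

At time $n$ there are $m$ nonempty residue classes, each with at least $n/(2m)$ elements. Since $\mathbb E\min(U,U')=-\frac12\mathbb E|U-U'|$ for centered $U,U'$, we obtain

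$$
\mathbb EG_n\le-3\beta\sqrt{nm}
$$

for a constant $\beta>0$ depending only on $v$.

Changing one source letter changes $G_n$ by at most one. McDiarmid's inequality and the maximal form of Azuma's inequality give, respectively,

$$
\mathbb P\big(G_n>-2\beta\sqrt{nm}\big)\le e^{-2\beta^2m},\qquad
\mathbb P\Big(\max_{n\le t\le4n}(G_t-G_n)>\beta\sqrt{nm}\Big)\le e^{-\beta^2m/6}.
$$

Suppose $m\ge\beta^{-2}$. Outside these two events, $G_t\le-2^j$ throughout $[n,4n]$. The excess can grow by at most $2^j$ between consecutive checkpoints, so a parser that has reached $n$ advances to $4n$. Thus stage $j$ fails with probability at most $2e^{-\beta^2m/6}$.

The period $m_j$ depends only on $J-j$ and grows linearly with it. So there is an integer $i_0$, independent of $M$, such that

$$
m_j\ge\beta^{-2}\ \text{ for }j_0\le j<J-i_0,\qquad\sum_{j_0\le j<J-i_0}2e^{-\beta^2m_j/6}\le\epsilon/2 .
$$

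Since $j_0\to\infty$, both statements also hold for large $M$ with $4^j$ in place of $m_j$. With probability at least $1-\epsilon$, the parser therefore reaches $4^{J-i_0}=\Omega(M^2)$.

**Case (e), achievability.** Let $y_0$ attain $D_0(P)$ and put $\delta=(D-D_0(P))/2$. By the strong law, with probability tending to one,

$$
\sum_{i\le n}\xi(X_i,y_0)\le-\delta n\quad\text{for all }n\ge n_0 .
$$

In the geometric code, $n_k-n_{k-1}\le(k/M+1/n_0)n_{k-1}$. For large $M$ this is at most $\delta n_{k-1}$ whenever $k\le\delta M/2$. The parser therefore reaches a checkpoint with $k=\Omega(M)$, where

$$
\ln n_k\ge\sum_{i\le k}\ln(1+i/M)\ge\frac{k^2}{4M}=\Omega(M).
$$

**Case (e), converse.** Fix $r>r_0:=(D^*-D_0(P))/\Delta$, and switch to $P^*$ after time $t$. A codeword of length $n>rt$ has expected excess at least

$$
(D_0(P)-D)t+\Delta(n-t)\ge\Delta(1-r_0/r)\,n .
$$

If no codeword has length in $[t,rt]$, then (7) applies. So for large $M$, every integer $t\in[t_0,N]$ is $(\ln r)$-crowded. Lemma 4 gives $\ln N\le M\ln r+o(M)$. This completes the proof of Theorem 1. ∎

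### 6.4 The Exponent under Hamming Distortion

We prove Theorem 3(ii). The converse applies along any subsequence of sizes, so the case $m=1$ also yields (i). Write $c_i=c(p_i)$.

**Converse.** Fix $\eta>0$ and a source with $p=D_0(P)<D$. Put $r=e^{c(p)+\eta}$. By the definition of $c(p)$, the constant $\Gamma$ of Lemma 5 exceeds $D-p$. Choose $\alpha\in(0,1)$ with $(1-\alpha)\Gamma>D-p$.

Suppose $t$ is not $(c(p)+\eta)$-crowded. List the codewords of length at least $t$ in order of length. The $j$th is longer than $r^jt$, so Lemma 5 applies.

For $i>t$, draw $\tilde X_i$ independently from the mixture of $\pi_i$ and the uniform law with weights $1-\alpha$ and $\alpha$. Every codeword of length $n\ge t$ then has expected excess at least

$$
-(D-p)t+(1-\alpha)\Gamma t+\alpha\Delta(n-t)\ge\delta n,
$$

where $\delta=\min\{(1-\alpha)\Gamma-(D-p),\ \alpha\Delta\}>0$. By (7), for large $M$ every integer $t\in[t_0,N(\epsilon,\phi,P)]$ is $(c(p)+\eta)$-crowded.

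Now let $N_i=N(\epsilon,\phi,P_i)$, and suppose $\ln N_i\ge ME_i-o(M)$ for all $i$. We may assume $E_m>0$. Apply Lemma 4 with $N=\max_iN_i$ and the nondecreasing function

$$
f(u)=\eta+\min\{c_i:\ln N_i\ge u\}.
$$

Since $f(u)\le c_i+\eta$ for $u\le\ln N_i$, we get

$$
M\sum_i\frac{E_i-E_{i-1}}{c_i+\eta}\le M+o(M).
$$

Dividing by $M$ and letting $M\to\infty$ and then $\eta\downarrow0$ proves (5).

**Achievability.** Let $y_0$ be the common most likely letter. We use a checkpoint code with two kinds of step from a length $n$ to a length $n'$.

- A step of the first kind uses the single word $y_0^{n'}$. Set $(k,v)=(1,1)$.
- A step of the second kind uses the $K$ words $y_0^{\,n}z^{\,n'-n}$ with $z\in\mathcal Y$. Set $(k,v)=(K,D^*)$.

In either case the step costs $k$ words. For every continuation, one of them has distortion at most $v(n'-n)$ on the new positions. So if the first $n$ source letters differ from $y_0$ in at most $pn$ places, the parser advances whenever

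$$
n'\le n\,\frac{v-p}{v-D}. \tag{9}
$$

Note that $c(p)$ is the larger of the two values of $\frac1k\ln\frac{v-p}{v-D}$.

Fix $0<\eta<D-p_1$. The code has phases $i=1,\dots,m$. Phase $i$ uses the kind of step that attains $c(p_i+\eta)$, and takes the largest $n'$ allowed by (9) with $p=p_i+\eta$. It lasts for

$$
\Big\lfloor\frac{(1-\eta)M(E_i-E_{i-1})}{k\,c_i}\Big\rfloor
$$

steps. By (5), the dictionary has at most $(1-\eta)M+\sqrt M\le M$ words for large $M$. Each step of phase $i$ increases $\ln n$ by $k\,c(p_i+\eta)-O(1/n_0)$.

Under $P_l$, with probability tending to one, every prefix of length $n\ge n_0$ differs from $y_0$ in at most $(p_l+\eta)n$ places. Since $p_l\le p_i$ for $i\le l$, the parser then completes the first $l$ phases. Hence

$$
\liminf\frac{\ln N(\epsilon,\phi,P_l)}{M}\ge(1-\eta)\sum_{i\le l}(E_i-E_{i-1})\frac{c(p_i+\eta)}{c_i}.
$$

The right side tends to $E_l$ as $\eta\downarrow0$. Letting $\eta$ decrease slowly with $M$ completes the proof. ∎

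## 7 Conclusion

For $D$-semifaithful VF codes without lookahead, we classified the zero-rate memoryless sources by the growth of their optimal phrase length. The $1/\ln M$ remainder in (1) is necessary near simple sources, while at every other zero-rate source the optimal rate is far smaller. One code attains all the growth classes, but under Hamming distortion the exponents of different sources must be traded against each other according to (5). We have not determined the leading constants for flat and tied sources, or the exact exponent for other distortion measures.

## References

[1] N. Iri, "Universal variable-to-fixed length lossy compression at finite blocklengths," arXiv:2211.12539, 2022.

[2] B. P. Tunstall, *Synthesis of Noiseless Compression Codes*, Ph.D. dissertation, Georgia Institute of Technology, 1967.

[3] M. Drmota, Y. A. Reznik and W. Szpankowski, "Tunstall code, Khodak variations, and random walks," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2928–2937, 2010.

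[4] N. Merhav and D. L. Neuhoff, "Variable-to-fixed length codes provide better large deviations performance than fixed-to-variable length codes," *IEEE Trans. Inf. Theory*, vol. 38, pp. 135–140, 1992.

[5] N. Iri and O. Kosut, "Fundamental limits of universal variable-to-fixed length coding of parametric sources," in *Proc. 55th Allerton Conf.*, 2017, pp. 31–37.

[6] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," in *Proc. Data Compression Conf.*, 2011, pp. 53–62.

[7] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, pp. 3309–3338, 2012.

[8] V. Y. F. Tan, "Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources," arXiv:2611.13573, 2026.

[9] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481, 2022.

[10] L. V. Truong and V. Y. F. Tan, "The optimal compression rate of variable-to-fixed length source coding with a non-vanishing excess-distortion probability," arXiv:1803.06786, 2018.

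[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[12] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[13] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

## Appendix A: Proof of Lemma 1

Let the test channel $W$ attain $R(V,D)$. For each $x$, round $nV(x)W(y|x)$ down for all $y\ne y_x$, and assign the remainder to $y_x$. This gives a joint type $\Pi$ with source marginal $V$ and distortion at most $D$.

The $\ell_1$ distance from $\Pi$ to $V\times W$ is at most $2|\mathcal X||\mathcal Y|/n$. By the continuity bound for entropy [11, Lemma 2.7], the mutual information of $\Pi$ satisfies

$$
nI(\Pi)\le nR(V,D)+C'\ln(n+1),
$$

where $C'$ depends only on the alphabet sizes.

Draw a word uniformly from the type class of the reproduction marginal of $\Pi$. It has joint type $\Pi$ with a given string of type $V$ with probability at least

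$$
\omega=(n+1)^{-|\mathcal X||\mathcal Y|}e^{-nI(\Pi)}.
$$

After $\lceil(1+n\ln|\mathcal X|)/\omega\rceil$ independent draws, the expected number of uncovered strings is less than one. So some choice of that many words covers the type class. ∎

## Appendix B: Proof of Lemma 5

We start from the uniform law and bias it against the words, bringing them in one at a time. The function $g_j$ below records the cumulative bias against word $j$.

**The schedule.** Define

$$
\theta=\min\Big\{\Delta,\ \frac{r-1}{K(r^K-r)}\Big\},\qquad A_m=\frac{r^K-r^m}{K-m}\quad(1\le m\le K-1),
$$

and put $A_m=A_{K-1}$ for $m\ge K$. Convexity of $x\mapsto r^x$ shows that $A_m$ is nondecreasing and that

$$
(K-m)A_m\ge r^K-r^m\qquad\text{for all }m\ge1. \tag{10}
$$

With $z=\frac12\ln r$, we have for $m<K$

$$
A_m=2r^{(K+m)/2}\,\frac{\sinh((K-m)z)}{K-m}.
$$

Since $\sinh(x)/x$ increases for $x>0$, it follows that $A_m\le\sqrt r\,A_{m-1}$ for all $m\ge2$. Bernoulli's inequality now gives

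$$
mA_m-(m-1)A_{m-1}\le A_{m-1}\big(1+m(\sqrt r-1)\big)\le A_1r^{(m-2)/2}r^{m/2}=A_1r^{m-1}. \tag{11}
$$

For $1\le j\le q$, define $g_j$ on $[1,\infty)$ by its values at the points $r^m$, $0\le m\le q$:

$$
g_j(r^m)=\begin{cases}0,&m<j,\\ \theta A_m,&m\ge j.\end{cases}
$$

Let $g_j$ be linear between these points and constant after $r^q$. Each $g_j$ is nondecreasing.

The sum $g=\sum_jg_j$ has $g(1)=0$ and $g(r^m)=\theta mA_m$ for $1\le m\le q$. Its slope on $[1,r]$ is $\theta A_1/(r-1)$, and by (11) no later slope is larger. The choice of $\theta$ therefore ensures

$$
g'\le\frac{\theta A_1}{r-1}\le\frac1{K(K-1)}. \tag{12}
$$

**The distributions.** Extend each word arbitrarily to an infinite sequence. For $i>t$, put

$$
w_{ij}=t\Big(g_j\big(\tfrac it\big)-g_j\big(\tfrac{i-1}t\big)\Big)\ge0,\qquad
\pi_i(x)=\frac1K+\sum_jw_{ij}\Big(1-K\,\mathbf 1\{x=y_i^{(j)}\}\Big).
$$

The values of $\pi_i$ sum to one. They are nonnegative because (12) gives $(K-1)\sum_jw_{ij}\le1/K$. Moreover,

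$$
d(\pi_i,y_i^{(j)})-D=1-D-\pi_i(y_i^{(j)})\ge\Delta+Kw_{ij}-\sum_lw_{il}.
$$

Summing over $t<i\le|y^{(j)}|$ gives at least $t\,F_j(|y^{(j)}|/t)$, where

$$
F_j(u)=\Delta(u-1)+Kg_j(u)-g(u).
$$

**The bound.** It remains to show that $F_j(u)\ge\Gamma$ for $u\ge r^j$. The function $F_j$ is linear between the points $r^m$ and increasing after $r^q$. So it suffices to consider $u=r^m$ with $j\le m\le q$. By (10) and $\theta\le\Delta$,

$$
\begin{aligned}
F_j(r^m)&=\Delta(r^m-1)+\theta(K-m)A_m\\
&\ge(\Delta-\theta)(r^m-1)+\theta(r^K-1)\\
&\ge\Delta(r-1)+\theta(r^K-r)\\
&=\min\Big\{\Delta(r^K-1),\ \Big(\Delta+\frac1K\Big)(r-1)\Big\}.
\end{aligned}
$$

Since $\Delta+1/K=1-D$, the last expression equals $\Gamma$. ∎
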